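# THE FARKAS LEMMA AND THE BASIC PRINCIPLES OF FUNCTIONAL ANALYSIS WITHOUT COUNTABLE CHOICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in Zermelo–Fraenkel set theory without choice (ZF), the strength of three versions of the stable Farkas lemma for convex systems in real Banach spaces. Under a closedness condition, the lemma is equivalent to the Hahn–Banach theorem. Under the core condition of Rockafellar and Robinson, it is equivalent to the Hahn–Banach theorem together with countable multiple choice. Under the same condition and with a linear bound on the multipliers, it is equivalent to the conjunction of the Hahn–Banach, uniform boundedness, open mapping, and closed graph theorems. We prove that the last three are equivalent in ZF to one another and to an explicit choice principle. If ZF is consistent, the three Farkas lemmas have different strengths, and even the strongest does not imply countable choice. Indeed, we construct a model of ZF in which all four basic theorems hold while a countable family of nonempty finite sets has no choice function.

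**Key words.** Farkas lemma, Hahn–Banach theorem, uniform boundedness principle, open mapping theorem, countable choice, symmetric extension

**AMS subject classifications.** 46A22, 46A30, 03E25, 03E35, 90C48

## 1. Introduction

The lemma published by Farkas in 1902 certifies the consequences of a finite system of linear inequalities by means of nonnegative multipliers. Its extensions to convex systems need a qualification condition, and two kinds are in use. Conditions of interior type go back to Slater and, in Banach spaces, to Rockafellar [18], Robinson [17], and Zowe and Kurcyusz [24]. Conditions of closedness type are necessary as well as sufficient (see [3], [10] and, for recent developments, [6], [11]). Dinh, Goberna, López, and Mo [5] reversed the usual order of the subject. They asked whether fundamental theorems of mathematics can be reached from the Farkas lemma, and they derived the Hahn–Banach and Mazur–Orlicz theorems from a version of closedness type.

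In the presence of the axiom of choice all these statements are theorems, so each trivially implies the others. To measure how far the Farkas lemma reaches, we work in ZF. There the Hahn–Banach theorem (HB) is well understood. It is strictly weaker than the Boolean prime ideal theorem [15], and it holds as soon as every nonzero Banach space has a nonzero dual [12].

Less is known about the uniform boundedness principle (UB) and the open mapping and closed graph theorems. They are usually deduced from Baire's theorem, whose general form is equivalent to dependent choice [2]; see [20, Chapter 27] for the classical relations among them. Fellhauer [7] proved UB from the axiom of countable choice (CC); compare the elementary proof in [21]. He also derived from UB the axiom of countable multiple choice (CMC) and an asymptotic choice principle (see also [4]). These results leave a gap between the necessary and the sufficient conditions. To our knowledge, it has remained open whether UB implies CC.

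The present paper closes that gap and locates the Farkas lemma among these principles. We consider three statements about convex systems in real Banach spaces, formulated in section 4. Statement $(F_1)$ is the stable Farkas lemma under the closedness condition of [5]. Statement $(F_2)$ is the same lemma under the core condition. Statement $(F_3)$ adds to $(F_2)$ a bound on the multipliers that is linear in the size of the perturbation. We prove in ZF that

$$
\begin{array}{ccccccc}
\mathrm{HB}+\mathrm{CC}&\Rightarrow&(F_3)&\Rightarrow&(F_2)&\Rightarrow&(F_1)\\
&&\Updownarrow&&\Updownarrow&&\Updownarrow\\
&&\mathrm{HB}+\mathrm{UB}&&\mathrm{HB}+\mathrm{CMC}&&\mathrm{HB}
\end{array}
\tag{1.1}
$$

and that UB is equivalent to the open mapping theorem, to the closed graph theorem, and to the conjunction of two selection principles. We also show that, if ZF is consistent, no horizontal arrow in (1.1) can be reversed. Thus the Farkas lemma of [5] reaches exactly as far as the Hahn–Banach theorem, while $(F_3)$ captures exactly the four basic principles. The main independence result, Theorem 6.3, says that these four principles together do not imply countable choice, even for finite sets.

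Several ingredients have precedents. The equivalence $(F_1)\Leftrightarrow\mathrm{HB}$ is a ZF form of the result of [5] and is close in spirit to [12]. Averaging a finite set to select a point of a convex set is a familiar device (see, e.g., [14]). Obtaining HB in a model by forcing with a measure algebra is an idea of Pincus and Solovay [16]. Models built from sets of increasing finite rank over the ordinals go back to Monro [13].

Section 2 fixes the conventions. Section 3 characterizes UB as a choice principle, and section 4 proves (1.1). Section 5 constructs a family of models of ZF, which section 6 uses to prove the independence results.

## 2. Preliminaries

Sections 2–4 are carried out in ZF. Vector spaces are real unless stated otherwise, $\mathbb N=\{1,2,\dots\}$, and "almost all" means all but finitely many. Closedness, continuity, and lower semicontinuity (lsc) have their topological meaning. The closed unit ball of $X$ is $B_X$, the indicator function of $C$ is $i_C$, and $f^*$ is the conjugate of $f$. A convex set $D\subset Y$ is *absorbing* if $\mathbb R_+D=Y$, in which case $0\in D$.

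A *Banach space* is a normed space in which every Cauchy sequence converges. One may instead require every Cauchy filter to converge. Our results hold under either convention, because we use only the sequential completeness of the given spaces, and the following constructions are valid for both notions.

1. Every seminormed space has a separated completion, defined by Cauchy filters.
2. The $\ell^1$-sum of any family of finite-dimensional normed spaces is complete, since a Cauchy filter converges coordinatewise and then in norm. Here a sum of nonnegative terms is the supremum of its finite subsums. In particular, weighted $\ell^1$ spaces are complete.
3. If $p$ is a finite lsc seminorm on a Banach space $Y$, then $Y_p:=(Y,\|\cdot\|+p)$ is a Banach space. Indeed, if $F$ has diameter at most $\varepsilon$ in $Y_p$ and $y$ belongs to its closure in $Y$, then $\|z-y\|+p(z-y)\le\varepsilon$ for all $z\in F$.

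We use the following principles.

- **HB:** every sublinear function $S:E\to\mathbb R$ on a vector space has a linear minorant.
- **UB:** every pointwise bounded family of continuous linear operators from a Banach space to a normed space is bounded in norm.
- **CC:** every sequence of nonempty sets has a choice function.
- **CMC:** for every sequence $(A_n)$ of nonempty sets there is a sequence of nonempty finite sets $F_n\subset A_n$.

The extension form of HB, for a linear $\ell\le S$ on a subspace $M$, follows by applying HB to $x\mapsto\inf_{m\in M}\{S(x+m)-\ell(m)\}$.

**LEMMA 2.1.** (i) *CMC follows from its partial form, in which the family $(F_n)$ is required only for an infinite set of indices.*

(ii) *Under CMC, every sequence of nonempty convex subsets of a vector space has a choice function.*

*Proof.* For (i), apply the partial form to the sets $A_1\times\dots\times A_n$. For each $j$, project onto $A_j$ the finite set with the least available index $n\ge j$. For (ii), take the arithmetic mean of each $F_n$. □

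**DEFINITION 2.2.** *A* convex system *consists of Banach spaces $X,Y$, a closed convex set $C\subset X$, a closed convex cone $K\subset Y$, a proper lsc convex function $f:X\to\mathbb R\cup\{+\infty\}$, and a map $g:\operatorname{dom}g\subset X\to Y$ such that*
$$\operatorname{epi}_Kg:=\{(x,y):x\in\operatorname{dom}g,\ y\in g(x)+K\}$$
*is closed and convex. We put $\Omega:=C\cap\operatorname{dom}f\cap\operatorname{dom}g$ and assume that $g(x_0)\in-K$ for some $x_0\in\Omega$.*

A pair $(x^*,\beta)\in X^*\times\mathbb R$ is *valid* if
$$x\in\Omega,\ g(x)\in-K\ \Rightarrow\ f(x)-\langle x^*,x\rangle\ge\beta .$$
A *multiplier* for the pair is a functional $y^*\in Y^*$, nonnegative on $K$, such that
$$f-x^*+y^*\circ g\ge\beta\quad\text{on }\Omega .$$
A pair with a multiplier is clearly valid. The set that appears in the closedness condition of [5, Theorem 3.1] is
$$\mathfrak C:=\{(x^*,-\beta):(x^*,\beta)\text{ has a multiplier}\}.$$
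The *core condition* requires the convex set $g(\Omega)+K$ to be absorbing.

## 3. Uniform boundedness as a choice principle

We first isolate the part of the Robinson–Ursescu theorem [17], [22] that needs only CMC. The argument is the classical one (cf. [23, Chapter 1]), with its choices made explicit.

**LEMMA 3.1.** *Assume CMC. Let $X,Y$ be Banach spaces, and let $W\subset X\times Y$ be closed and convex. Suppose that the projection of $W$ on $X$ is bounded and its projection $D$ on $Y$ is absorbing. Then for every bounded sequence $(y_n)$ in $Y$ there is $\varepsilon>0$ such that $\pm\varepsilon y_n\in D$ for all $n$.*

*Proof.* Let $Q$ be the countable set of rational linear combinations of the $y_n$. Put $Z:=\operatorname{cl}Q$ and $D_0:=D\cap(-D)\cap Z$. Baire's theorem holds in $Z$ without choice, since the nested balls in its proof can be taken from a fixed list of balls with centers in $Q$ and rational radii. The set $D_0$ is convex, symmetric, and absorbing in $Z$. Hence $\delta B_Z\subset\operatorname{cl}D_0$ for some $\delta>0$.

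By Lemma 2.1(ii), choose a point in each nonempty intersection of $D_0$ with a ball from that list. This gives a sequence $(d_i)$ dense in $D_0$. Given $y\in\delta B_Z$, put $r_0:=y$. Recursively, let $u_j$ be the first $d_i$ with $\|r_{j-1}-d_i\|\le\delta/2$, and let $r_j:=2(r_{j-1}-u_j)\in\delta B_Z$. Then $y/2=\sum_j2^{-j}u_j$.

The fibers of $W$ are convex, so Lemma 2.1(ii) provides a sequence $(x_j)$ with $(x_j,u_j)\in W$. It is bounded, and so $x:=\sum_j2^{-j}x_j$ exists. The normalized partial sums of $\sum_j2^{-j}(x_j,u_j)$ lie in $W$ and converge to $(x,y/2)$. Thus $(\delta/2)B_Z\subset D$. □

The two selection principles that characterize UB are the following.

- **AS** (asymptotic selection): for every sequence $(A_n)$ of nonempty sets there are an infinite $I\subset\mathbb N$ and a family $(F_n)_{n\in I}$ with $F_n\subset A_n$ and $1\le|F_n|\le n$.
- **VS** (vector selection): for every sequence $(L_n)$ of nonzero finite-dimensional vector spaces there are an infinite $I\subset\mathbb N$ and a family $(v_n)_{n\in I}$ with $0\ne v_n\in L_n$.

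AS is a form of Fellhauer's asymptotic choice, and its necessity for UB is due to him [7].

**THEOREM 3.2.** *The following statements are equivalent in ZF.*

$(a_1)$ *UB.*

$(a_2)$ *Every pointwise bounded subset of the dual of a Banach space is bounded.*

$(a_3)$ *AS and VS.*

$(a_4)$ *A seminorm on a normed space is continuous whenever it is bounded on every bounded sequence.*

$(a_5)$ *(Robinson–Ursescu theorem.) For $X,Y,W$ as in Lemma 3.1, the set $D$ is a neighborhood of $0$.*

$(a_6)$ *Every continuous linear surjection between Banach spaces is open.*

$(a_7)$ *Every linear map between Banach spaces with a closed graph is continuous.*

*Each of them follows from CC and implies CMC.*

*Proof.* $[(a_1)\Rightarrow(a_2)]$ This is a special case.

$[(a_2)\Rightarrow(a_3)]$ Given $(A_n)$, put
$$A:=\{(n,a):n\in\mathbb N,\ a\in A_n\}.\tag{3.1}$$
The functionals $x\mapsto n\,x(n,a)$ form an unbounded subset of $\ell^1(A)^*$. Hence $\sup_{(n,a)}n|x(n,a)|=\infty$ for some $x\in\ell^1(A)$. The set
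$$F_n:=\{a\in A_n:|x(n,a)|>\|x\|/n\}$$
has at most $n$ elements and is nonempty for infinitely many $n$. This proves AS.

Given $(L_n)$, apply AS to the sets of norms on the $L_n$ and add up the selected norms. This equips $L_n$ with a norm for all $n$ in an infinite set $I$. On the $\ell^1$-sum of these spaces, the functionals $x\mapsto n\varphi(x_n)$, with $n\in I$ and $\varphi\in B_{L_n^*}$, form an unbounded set. A point at which they are unbounded has infinitely many nonzero coordinates. This proves VS.

$[(a_3)\Rightarrow(a_4)]$ We use John's theorem [1, Lecture 3]: the unit ball of a norm $q$ on a space of dimension $d$ contains a unique ellipsoid of maximal volume, and its Euclidean norm $|\cdot|$ satisfies $q\le|\cdot|\le\sqrt d\,q$. This finite-dimensional result requires no choice. By uniqueness, it can be applied to a family of spaces simultaneously.

Let $p$ be a discontinuous seminorm on a normed space, and put $q:=\|\cdot\|+p$. Apply AS to the nonempty sets
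$$A_n:=\{x:\|x\|=1,\ q(x)\ge n^2\}.$$
For $n\in I$, the span of $F_n$ has dimension at most $n$. Let $|\cdot|_{1,n}$ and $|\cdot|_{2,n}$ be the John norms of $\|\cdot\|$ and $q$ on this span, and put
$$\rho_n:=\max_{x\ne0}\frac{|x|_{2,n}}{|x|_{1,n}}\ \ge\ n^{3/2}.$$
The set $L_n:=\{x:|x|_{2,n}=\rho_n|x|_{1,n}\}$ is a nonzero linear subspace, being the top eigenspace of one quadratic form relative to the other. For $v\in L_n$,
$$q(v)\ge n^{-1/2}|v|_{2,n}\ge n|v|_{1,n}\ge n\|v\|.$$
Applying VS to $(L_n)_{n\in I}$ and normalizing, we obtain a sequence of unit vectors on which $p$ is unbounded.

$[(a_4)\Rightarrow(a_5)]$ We first derive CMC. On the finitely supported functions in $\ell^1(A)$, with $A$ as in (3.1), the seminorm $x\mapsto\sum n|x(n,a)|$ is discontinuous. So it is unbounded on a bounded sequence $(x_j)$, and the supports of the $x_j$ meet $\{n\}\times A_n$ for infinitely many $n$. For each such $n$, the first support that does so gives a nonempty finite subset of $A_n$. Lemma 2.1(i) yields CMC.

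By Lemma 3.1, the gauge of $D\cap(-D)$ is a seminorm that is bounded on every bounded sequence. It is therefore continuous, and $(a_5)$ follows.

$[(a_5)\Rightarrow(a_6)]$ Given the surjection $T$, take $W=\{(x,Tx):x\in B_X\}$.

$[(a_6)\Rightarrow(a_7)]$ Apply $(a_6)$ to the projection of the graph onto the domain.

$[(a_7)\Rightarrow(a_1)]$ For a pointwise bounded family of operators $T$ on $Y$, the seminorm $p(y):=\sup_T\|Ty\|$ is finite and lsc. The identity $Y\to Y_p$ has a continuous inverse, hence a closed graph. Its continuity gives UB.

Finally, CC implies $(a_3)$, and CMC was derived from $(a_4)$. □

## 4. From the Farkas lemma to the basic principles

**THEOREM 4.1.** *Consider the following assertions about all convex systems in the sense of Definition 2.2.*

$(F_1)$ *If $\mathfrak C$ is weak\*-closed, every valid pair has a multiplier.*

$(F_2)$ *If the core condition holds, every valid pair has a multiplier.*

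$(F_3)$ *If the core condition holds, there is a constant $c$, depending only on the system, such that every valid pair $(x^*,\beta)$ has a multiplier with $\|y^*\|\le c(1+\|x^*\|+|\beta|)$.*

*Then, in ZF,*
$$(F_1)\Leftrightarrow\mathrm{HB},\qquad(F_2)\Leftrightarrow\mathrm{HB}+\mathrm{CMC},\qquad(F_3)\Leftrightarrow\mathrm{HB}+\mathrm{UB}.$$

*Proof.* $[\mathrm{HB}\Rightarrow(F_1)]$ We follow [5, section 3]. The only tool is the biconjugation theorem, which rests on the separation of a point from a closed convex set and hence on HB.

Let $\Phi(x,y):=f(x)+i_C(x)+i_{\operatorname{epi}_Kg}(x,y)$. The set $\mathfrak C$ is the projection of $\operatorname{epi}\Phi^*$ on $X^*\times\mathbb R$. Since $\Phi=\Phi^{**}$,
$$\Phi(x,0)=\sup\{\langle x^*,x\rangle-r:(x^*,r)\in\mathfrak C\},$$
and this is finite at $x_0$. If $\mathfrak C$ is weak\*-closed, it is thus the epigraph of a proper weak\*-lsc convex function with conjugate $\Phi(\cdot,0)$. Consequently $\mathfrak C=\operatorname{epi}\Phi(\cdot,0)^*$, which says that every valid pair has a multiplier.

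$[\mathrm{HB}+\mathrm{CMC}\Rightarrow(F_2)]$ Let $(x^*,\beta)$ be valid, and consider the convex set
$$P:=\{(y,r):\ y\in g(x)+K\text{ and }r\ge f(x)-\langle x^*,x\rangle-\beta\text{ for some }x\in\Omega\}.$$
Define $S(y):=\inf\{r/t:t>0,\ (ty,r)\in P\}$. The core condition gives $S<+\infty$. If $(ty,r)$ and $(-t'y,r')$ belong to $P$, convexity and validity give $r/t+r'/t'\ge0$. So $S$ is finite, and it is sublinear because $P$ is convex.

By HB there is a linear $\ell\le S$. Then $\ell(y)\le r$ on $P$, that is,
$$f(x)-\langle x^*,x\rangle-\ell(g(x))-\ell(k)\ge\beta\qquad(x\in\Omega,\ k\in K).$$
Hence $-\ell$ is a multiplier provided that it is continuous. To prove continuity, put
$$W:=\{(x,y)\in\operatorname{epi}_Kg:\ x\in C,\ \|x-x_0\|\le1,\ f(x)\le f(x_0)+1\}.$$
This set is closed and convex. Any $(x,y)$ with $x\in\Omega$ and $y\in g(x)+K$ enters $W$ when moved close enough to $(x_0,0)$ along the segment joining them. Therefore the projection $D$ of $W$ on $Y$ is absorbing. Moreover,
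$$\ell\le f(x_0)+1+\|x^*\|(\|x_0\|+1)-\beta\quad\text{on }D.\tag{4.1}$$
If $\ell$ were discontinuous, the convex sets $\{y\in B_Y:\ell(y)\ge n\}$ would all be nonempty. Lemma 2.1(ii) would select a point $y_n$ in each, and Lemma 3.1 would contradict (4.1).

$[\mathrm{HB}+\mathrm{UB}\Rightarrow(F_3)]$ The set $D$ above does not depend on $(x^*,\beta)$, and by Theorem 3.2 it contains a ball $\delta B_Y$. Now (4.1) gives the required bound.

$[(F_1)\text{ or }(F_2)\Rightarrow\mathrm{HB}]$ Let $S:E\to\mathbb R$ be sublinear. It is 1-Lipschitz for the seminorm $\max\{S(x),S(-x)\}$. It therefore induces a continuous sublinear function $\widehat S$ on the separated completion $Z$. Take
$$X=Y=C=Z,\qquad f=\widehat S,\qquad g=-\mathrm{id},\qquad K=\{0\}.$$
The pair $(0,0)$ is valid, and its multipliers are the continuous linear minorants of $\widehat S$. The core condition holds, so $(F_2)$ supplies such a minorant. If none existed, $\mathfrak C$ would be empty, hence closed, and $(F_1)$ would supply one too. Composing with the canonical map $E\to Z$ proves HB.

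$[(F_2)\Rightarrow\mathrm{CMC}]$ Suppose that $(A_n)$ violates the partial form of CMC. With $A$ as in (3.1), let $Y:=\ell^1(A)$, and let $X$ be the weighted $\ell^1$ space with norm $\sum n|x(n,a)|$. If $y\in Y$ does not vanish on $\{n\}\times A_n$, then $|y|$ attains its maximum over that set at finitely many points, and at one at least. By assumption, this can happen for only finitely many $n$. Thus the inclusion $T:X\to Y$ is onto.

Take $C=X$, $g=-T$, $K=\{0\}$, and the continuous linear function $f(x):=\sum n\,x(n,a)$ on $X$. The core condition holds and $(0,0)$ is valid. A multiplier satisfies $y^*\circ T=f$. Evaluation at the unit vectors gives $\|y^*\|\ge n$ for every $n$, which is impossible.

$[(F_3)\Rightarrow\mathrm{HB}+\mathrm{UB}]$ HB follows because $(F_3)$ contains $(F_2)$. Let $\mathcal T\subset Y^*$ be pointwise bounded, and put $p:=\sup_{\varphi\in\mathcal T}|\varphi|$. Take $X=C=Y_p$, $f=0$, $g=-\mathrm{id}$, and $K=\{0\}$. Each $\varphi\in\mathcal T$ has norm at most $1$ in $X^*$. The pair $(-\varphi,0)$ is valid, and its only multiplier is $\varphi$. So $\|\varphi\|_{Y^*}\le2c$, which proves $(a_2)$ of Theorem 3.2. □

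*Remark.* The derivation of HB in [5, Theorem 4.1] represents a continuous sublinear function by a nonempty weak\*-compact set. In ZF that step already requires HB, which is why we argued through the emptiness of $\mathfrak C$.

The theorems of [5] concern *extended* sublinear functions $S:X\to\mathbb R\cup\{+\infty\}$ with $S(0)=0$. Their counterparts under core conditions can now be located exactly.

**COROLLARY 4.2.** *In ZF, each of the following assertions about all Banach spaces $X$ is equivalent to $\mathrm{HB}+\mathrm{CMC}$.*

$(b_1)$ *(Fenchel duality.) If $f,h$ are proper lsc convex functions, $\operatorname{dom}h-\operatorname{dom}f$ is absorbing, and $\inf(f+h)$ is finite, then $\inf(f+h)=-f^*(y^*)-h^*(-y^*)$ for some $y^*\in X^*$.*

$(b_2)$ *(Extended Hahn–Banach theorem.) If $S$ is lsc and extended sublinear, and $M$ is a closed subspace with $M+\operatorname{dom}S=X$, then every $\ell\in M^*$ with $\ell\le S|_M$ has an extension $y^*\in X^*$ with $y^*\le S$.*

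$(b_3)$ *(Extended Mazur–Orlicz theorem.) If $S$ is lsc and extended sublinear, $C$ is closed and convex, $C-\operatorname{dom}S$ is absorbing, and $\inf_CS$ is finite, then $\inf_Cy^*=\inf_CS$ for some $y^*\in X^*$ with $y^*\le S$.*

*Proof.* To obtain $(b_1)$, apply $(F_2)$ on $X\times X$ with objective $f(x)+h(x')$, constraint map $x'-x$, and $K=\{0\}$. Taking $f=S$, and $h=-\ell+i_M$ or $h=i_C$, gives $(b_2)$ and $(b_3)$.

Conversely, both $(b_2)$ and $(b_3)$ contain the following special case: if $S\ge0$ on $M$ and $M+\operatorname{dom}S=X$, then some continuous linear minorant of $S$ vanishes on $M$. Applied to $\widehat S$ and $M=\{0\}$, it yields HB.

If CMC fails, take $X,Y,T,f$ from the proof of $[(F_2)\Rightarrow\mathrm{CMC}]$. On $X\times Y$, let $S(x,y):=f(x)+i_{\{0\}}(y)$, and let $M$ be the graph of $T$. The special case gives $y^*\in Y^*$ with $f+y^*\circ T=0$, which is again impossible. □

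## 5. A family of symmetric models

We now work in a ground model $V$ of ZFC and the continuum hypothesis (CH). This theory is consistent if ZF is.

We recall the standard facts on symmetric extensions [9, Chapter 5]. Let a group $\Gamma$ act on a complete Boolean algebra $\mathbb B$, and let $\mathcal F$ be a filter of subgroups that is *normal*, i.e., closed under conjugation. The class HS consists of the names which, hereditarily, have stabilizers in $\mathcal F$. For a generic $G$, the class $N=\{\dot x^G:\dot x\in\mathrm{HS}\}$ is a model of ZF. Writing $[\![\cdot]\!]$ for Boolean values of statements about $N$, one has
$$\gamma[\![\varphi(\dot x_1,\dots,\dot x_r)]\!]=[\![\varphi(\gamma\dot x_1,\dots,\gamma\dot x_r)]\!]\qquad(\gamma\in\Gamma).\tag{5.1}$$
A superscript $\bullet$ denotes the canonical name of a set, pair, or indexed family of names.

Our models contain $n$-element sets $P_n$, built from random reals by passing $n$ times to germs of $\omega_1$-sequences. Each countable selection will use up one of these $n$ levels, so that for large $n$ the set $P_n$ retains symmetries.

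For $n\ge2$, let $T_n$ be the tree of sequences of countable ordinals of length at most $n$. Its root is $\emptyset$, and its *leaves* are the nodes of length $n$. Every other node $t$ has the children $t^\frown\alpha$, $\alpha<\omega_1$. A *subtree* is a nonempty subset closed under initial segments. A subtree $Z$ is *thick* if each node of $Z$ of length less than $n$ has all but countably many of its children in $Z$. For a subtree $E$, let $E^+$ consist of the nodes of $E$ and all their children.

**DEFINITION 5.1.** *A pair $(E,Z)$ of subtrees of $T_n$ is* admissible *if $E$ is countable, $Z$ is thick, and its* depth
$$d(E,Z):=n-1-\max\{|t|:t\in E\cap Z\}$$
*is at least $1$. An admissible pair $(E',Z')$* refines *$(E,Z)$ if $E'\supset E$ and $Z'\cap E^+=Z\cap E^+$.*

Refinement is reflexive and transitive. A node of $Z\cap E^+$ other than the root has its parent in $E\cap Z$. Hence
$$|t|\le n-d(E,Z)<n\qquad(t\in Z\cap E^+).\tag{5.2}$$
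Every countable subtree $E$ occurs in an admissible pair: obtain $Z$ by deleting from $T_n$ the nodes of $E$ of length $1$ and all their descendants.

**LEMMA 5.2.** *There are sequences of admissible pairs $\theta^\xi=(E^\xi_n,Z^\xi_n)_{n\ge2}$, $\xi<\omega_1$, with the following properties.*

(i) *If $\xi<\eta$, then $\theta_n^\eta$ refines $\theta_n^\xi$ for almost all $n$.*

(ii) *For every sequence of countable subtrees $D_n\subset T_n$, there are arbitrarily large $\xi<\omega_1$ with $D_n\subset E_n^\xi$ for all $n$.*

*Proof.* Suppose that $(E,Z)$ has depth $d\ge2$ and that $E'\supset E$ is a countable subtree. Delete from $Z$ the nodes of $E'$ of length $n-d+1$ and all their descendants. The resulting subtree $Z'$ is thick, and the nodes of $E'\cap Z'$ have length at most $n-d$. So $(E',Z')$ has depth at least $d-1$. By (5.2), it refines $(E,Z)$.

By CH, list all sequences of countable subtrees as $(D^\xi_n)_n$, $\xi<\omega_1$, each occurring cofinally often. We construct the $\theta^\xi$ recursively so that (i) holds, $D^\xi_n\subset E^\xi_n$, and $d(\theta_n^\xi)\to\infty$ as $n\to\infty$.

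At stage $\eta$ we first find a sequence $\theta$ whose depths tend to infinity and which refines each earlier sequence at almost all $n$. For $\eta=0$, take $\theta_n=(\{\emptyset\},T_n)$. For a successor $\eta$, take the preceding sequence. For a limit $\eta$, take $\xi_1<\xi_2<\cdots$ cofinal in $\eta$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the pair $\theta_n^{\xi_j}$ has depth at least $j$ and refines $\theta_n^{\xi_i}$ for all $i\le j$. Put $\theta_n:=\theta_n^{\xi_j}$ for $n_j\le n<n_{j+1}$, and choose the initial terms arbitrarily.

Wherever $\theta_n$ has depth at least $2$, refine it as in the first paragraph to include $D_n^\eta$. At the finitely many other indices, take any admissible pair that includes $D_n^\eta$. This defines $\theta^\eta$. □

Let $\Theta$ be the set of sequences of admissible pairs that differ from some $\theta^\xi$ in finitely many terms.

We next define the groups. Let $\Gamma_n$ be the group, under pointwise multiplication, of all maps $\lambda:T_n\to\operatorname{Sym}(n)$ such that, for each node $t$ which is not a leaf,
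$$\lambda(t^\frown\alpha)=\lambda(t)\quad\text{for all but countably many }\alpha .$$
Put $\Gamma:=\bigoplus_{n\ge2}\Gamma_n$. Finitely many elements of $\Gamma_n$ are constant on the cells of a finite partition of $T_n$, so they generate a finite group. Thus $\Gamma$ is locally finite.

For $1\le k\le n$, let $\operatorname{Alt}(k)\subset\operatorname{Sym}(n)$ be the alternating group of $\{1,\dots,k\}$. For an admissible pair $(E,Z)$, let $\Delta_n(E,Z,k)$ be the group of those $\lambda\in\Gamma_n$ such that
$$\lambda(\emptyset)\in\operatorname{Alt}(k),\qquad\lambda=\lambda(\emptyset)\text{ on }E^+\cap Z,\qquad\lambda=1\text{ on }E^+\setminus Z.$$
This group can only shrink when the pair is refined or $k$ is lowered. For $k=1$ it is the normal subgroup $U_n(E)$ of $\Gamma_n$ consisting of the maps that are trivial on $E^+$.

For $\theta=(E_n,Z_n)_n\in\Theta$ and $k=(k_n)_n$ with $1\le k_n\le n$, put
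$$\Delta(\theta,k):=\bigoplus_n\Delta_n(E_n,Z_n,k_n),\qquad U(\theta):=\bigoplus_nU_n(E_n),\qquad H(k):=\bigoplus_n\operatorname{Alt}(k_n).$$
Evaluation at the roots is a homomorphism $\Delta(\theta,k)\to H(k)$ with kernel $U(\theta)$. It has a homomorphic section $e$, where $e(h)_n$ equals $h_n$ on $Z_n$ and $1$ elsewhere.

**DEFINITION 5.3.** *A* scale *is a nonempty set $\mathcal K$ of unbounded integer sequences $(k_n)_{n\ge2}$, $1\le k_n\le n$, which is closed under pointwise minima and under changes of finitely many terms within these bounds.*

Given a scale $\mathcal K$, let $\mathcal F$ consist of the subgroups of $\Gamma$ that contain some $\Delta(\theta,k)$ with $\theta\in\Theta$ and $k\in\mathcal K$.

This is a filter. Given $(\theta,k)$ and $(\theta',k')$, we may assume that $\theta'_n$ refines $\theta_n$ for almost all $n$. At these indices use $\theta_n'$ and $\min\{k_n,k_n'\}$. At the others use $U_n(E_n\cup E_n')$. The resulting group lies in both given groups. The filter is also normal. An element $\gamma\in\Gamma$ has finitely many nontrivial components, and setting $k_n=1$ at those indices gives a smaller group in $\mathcal F$ that is normalized by $\gamma$.

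Let $J$ be the set of triples $(n,t,a)$, where $t$ is a leaf of $T_n$ and $1\le a\le n$. Let $\mathbb B$ be the measure algebra of $(2^\omega)^J$ with the usual product probability $\mu$. It satisfies the countable chain condition, and each of its elements depends on countably many coordinates. The group $\Gamma$ acts on $J$ by $\gamma(n,t,a)=(n,t,\gamma_n(t)a)$. It therefore acts on $\mathbb B$, preserving $\mu$. We denote the resulting symmetric extension by $N(\mathcal K)$.

For a leaf $t$, let $\dot s_n(t,a)$ be the canonical name of the random real with index $(n,t,a)$. For the other nodes, define recursively
$$\dot c_n(t,u):=\langle\dot s_n(t^\frown\alpha,u(\alpha)):\alpha<\omega_1\rangle^\bullet,\qquad
\dot s_n(t,a):=\{\dot c_n(t,u):u\text{ is eventually equal to }a\}^\bullet,$$
where $u$ ranges over the eventually constant maps $\omega_1\to\{1,\dots,n\}$ in $V$. Induction from the leaves shows that
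$$\gamma\,\dot s_n(t,a)=\dot s_n(t,\gamma_n(t)a),\tag{5.3}$$
and that $\dot s_n(t,1),\dots,\dot s_n(t,n)$ are forced to be distinct.

The names attached to $t$ are fixed by $\Delta(\theta,k)$ whenever $t\in E_n$ and $k_n=1$. So all these names belong to HS. By (5.3), the names $\dot P_n:=\{\dot s_n(\emptyset,a):1\le a\le n\}^\bullet$ are fixed by $\Gamma$. Hence the sequence $(P_n)$ belongs to $N(\mathcal K)$, and $|P_n|=n$.

**LEMMA 5.4.** *Let $\dot x_0,\dot x_1,\dots$ belong to HS. There are $\theta\in\Theta$, $k\in\mathcal K$, and integers $\nu_i$ such that*

(i) *$U(\theta)$ fixes every $\dot x_i$, and $\Delta(\theta,k)$ fixes $\dot x_0$;*

(ii) *the $n$th summand of $\Delta(\theta,k)$ fixes $\dot x_i$ whenever $n>\nu_i$,*

*provided that every countable subset of $\mathcal K$ has a lower bound in $\mathcal K$ for eventual domination.*

*Proof.* Let $\Delta(\tau^i,k^i)$ fix $\dot x_i$, where $\tau^i\in\Theta$ and $k^i\in\mathcal K$. By Lemma 5.2, there is $\theta=(E_n,Z_n)_n$ that refines each $\tau^i$ at almost all $n$ and such that every $E_n$ contains the first entries of all the pairs $\tau^i_n$. Take $k\in\mathcal K$ eventually below each $k^i$. Then $U(\theta)$ fixes all the names, and (ii) holds. Finally, replace $k_n$ by $1$ for $n\le\nu_0$. □

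Call a scale *countably directed* if it satisfies the proviso of Lemma 5.4. **For the rest of this section, $\mathcal K$ is a countably directed scale and $N:=N(\mathcal K)$.**

The next lemma turns symmetries of names into symmetries of elements of $N$.

**LEMMA 5.5.** *Let $\theta\in\Theta$ and $k\in\mathcal K$. On the values of the HS names fixed by $U(\theta)$, the formula $h\cdot\dot x^G:=(e(h)\dot x)^G$ defines, in $V[G]$, an action of $H(k)$. For such values and every formula $\varphi$,*
$$N\models\varphi(x_1,\dots,x_r)\quad\Longleftrightarrow\quad N\models\varphi(hx_1,\dots,hx_r).$$

*Proof.* We claim that every $b\in\mathbb B$ fixed by $U(\theta)$ is fixed by every $e(h)$. The element $b$ depends only on coordinates over a countable set $\Lambda$ of leaves. The subtrees $Z_n\setminus\Lambda$ are thick and, by (5.2), agree with $Z_n$ on $E_n^+$. Let $\gamma_n$ equal $h_n$ on $Z_n\setminus\Lambda$ and $1$ elsewhere. Then $\gamma$ fixes $b$ and $\gamma\in e(h)U(\theta)$. This proves the claim.

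By (5.1), the claim applies to $b=[\![\varphi(\dot x_1,\dots,\dot x_r)]\!]$ and gives
$$[\![\varphi(\dot x_1,\dots,\dot x_r)]\!]=[\![\varphi(e(h)\dot x_1,\dots,e(h)\dot x_r)]\!].$$
The case of the formula $x_1=x_2$ shows that the action is well defined. The names $e(h)\dot x$ are again fixed by $U(\theta)$, since this subgroup is normal. □

**PROPOSITION 5.6.** *CMC holds in $N$, but there is no sequence in $N$ of bijections $\{1,\dots,n\}\to P_n$. In particular, CC fails in $N$ for a sequence of finite sets.*

*Proof.* Let $\dot A\in\mathrm{HS}$ name a sequence $(A_m)$ of nonempty sets, and let $q\in G$ be the Boolean value of this assertion. By the countable chain condition, there are HS names $\dot x_{m,i}$ such that
$$q\le\bigvee_{i\in\mathbb N}[\![\dot x_{m,i}\in\dot A(m)]\!]\qquad(m\in\mathbb N).\tag{5.4}$$
Apply Lemma 5.4 to these names, with $\dot x_0=\dot A$, to obtain $\theta$, $k$, and $\nu_{m,i}$. For $k'\in\mathcal K$ with $k'\le k$, and for $h\in H(k)$, put
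$$\dot O_{m,i,h}(k'):=\{e(h'h)\dot x_{m,i}:h'\in H(k')\}^\bullet.\tag{5.5}$$
Each of these names is fixed by $\Delta(\theta,k')$. Thus, for a given $k'$, the whole family of their values belongs to $N$. Its index set $\mathbb N\times\mathbb N\times H(k)$ is countable in $V$. By Lemma 5.4(ii),
$$|O_{m,i,h}(k')|\le\prod_{2\le n\le\nu_{m,i}}k_n'!\,.\tag{5.6}$$
By (5.4), for each $m$ some $O_{m,i,1}(k)$ meets $A_m$. Taking the first nonempty intersection proves CMC in $N$.

Now suppose that $(\pi_n)\in N$ is a sequence of bijections as in the statement, with a name fixed by $\Delta(\theta,k)$. Since $k$ is unbounded, $k_n\ge3$ for some $n$. Let $h\in H(k)$ have a 3-cycle as its $n$th component. In the action of Lemma 5.5, $h$ fixes the sequence $(\pi_n)$ and the integers, and hence every $\pi_n(j)$. By (5.3), however, it moves an element of $P_n$. This is a contradiction. □

**PROPOSITION 5.7.** *HB holds in $N$.*

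*Proof.* A real number of $V[G]$ is represented by a random variable $\rho$, through the canonical name $\dot\rho$ of its lower rational cut. The variable depends on coordinates over countably many leaves. Choose $\theta\in\Theta$ so that these leaves belong to the $E_n$. By admissibility they lie outside the $Z_n$, so $\Delta(\theta,k)$ fixes $\dot\rho$ for every $k$. Thus $\dot\rho\in\mathrm{HS}$, and $N$ has the same reals as $V[G]$.

Let $S$ be a finite sublinear function on a vector space $L$ in $N$. Take HS names for $L$, its operations, and $S$, all fixed by some $\Delta\in\mathcal F$. Let $q\in G$ be the Boolean value of the assertion that they form such a structure. Let $\mathcal D$ be the $\Delta$-invariant set of names in the domain of $\dot L$.

For $v\in\mathcal D$, put $b_v:=q\wedge[\![v\in\dot L]\!]$. Let $s_v$ and $w_v$ be the random variables that represent $S(v)$ and $1+\max\{S(v),S(-v)\}$ on $b_v$, and that equal $0$ and $1$, respectively, elsewhere. In $V$, consider the set $\mathcal L$ of families of random variables $(\rho_v)_{v\in\mathcal D}$ satisfying, almost everywhere,
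$$|\rho_v|\le w_v,\qquad\rho_v\le s_v,\qquad\rho_v=0\text{ off }b_v,$$
$$\rho_u+\rho_v=\rho_z\quad\text{on }b_u\wedge b_v\wedge b_z\wedge[\![u+v=z]\!].\tag{5.7}$$
This set is convex. It is nonempty because the full Boolean-valued model satisfies ZFC and so has, below $q$, a name for a linear minorant of $S$.

The map $(\rho_v)\mapsto(\rho_v/w_v)$ identifies $\mathcal L$ with a subset of a product of weak\*-compact unit balls of $L^\infty(\mu)$. This subset is closed, since each condition can be tested by integration over sets on which the finitely many weights involved are bounded. Hence $\mathcal L$ is compact.

By (5.1), $\gamma b_v=b_{\gamma v}$, $\gamma s_v=s_{\gamma v}$, and $\gamma w_v=w_{\gamma v}$ for $\gamma\in\Delta$. Since $\Delta$ preserves $\mu$, the formula $(\gamma\rho)_v:=\gamma(\rho_{\gamma^{-1}v})$ defines an action on $\mathcal L$ by affine homeomorphisms. Every finite subgroup has a fixed point, by averaging. As $\Delta$ is locally finite, compactness yields a family $(\rho_v)$ fixed by all of $\Delta$.

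The name $\{((v,\dot\rho_v)^\bullet,b_v):v\in\mathcal D\}$ is then fixed by $\Delta$ and belongs to HS. Its value is a relation $\ell\subset L\times\mathbb R$ with domain $L$. Applying (5.7) first to $0+0=0$ and then to $x+0=x$ shows that $\ell$ is single valued. It is additive and satisfies $\ell\le S$. Each map $t\mapsto\ell(tx)$ is additive and bounded above on $[0,1]$, hence linear. So $\ell\in N$ is a linear minorant of $S$. □

## 6. The nonequivalence of the Farkas lemmas and countable choice

To obtain UB we must verify AS and VS. The first calls for small orbits, and the second for subgroups that fix a nonzero vector. Alternating groups provide such subgroups independently of the representation.

**LEMMA 6.1.** *Every nonzero finite-dimensional rational representation of a finite product $\prod_n\operatorname{Alt}(k_n)$ has a nonzero vector fixed by $\prod_n\operatorname{Alt}(\lfloor\sqrt{k_n}\rfloor)$.*

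*Proof.* The fixed space of a subgroup of one factor is invariant under the other factors. So it suffices to treat a representation $W$ of a single group $\operatorname{Alt}(k)$. We may extend scalars to $\mathbb C$, which does not change the dimensions of fixed spaces. We may also assume that $j:=\lfloor\sqrt k\rfloor\ge3$.

Induce $W$ to $\operatorname{Sym}(k)$ and take an irreducible constituent. Its Young diagram has $k$ boxes, so its first row or first column has at least $j$ boxes. By the branching rule [19, Theorem 2.8.3], the restriction of this constituent to $\operatorname{Sym}(j)$ contains the representation of every subdiagram with $j$ boxes. In particular, it contains the trivial or the sign representation.

Thus $\operatorname{Alt}(j)$ fixes a nonzero vector of the induced space $W\oplus\tau W$, where $\tau=(1\,2)$. Both summands are invariant under $\operatorname{Alt}(j)$. Since $\tau$ normalizes this group, it exchanges their fixed spaces. So the fixed space in $W$ is nonzero. □

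**LEMMA 6.2.** *There is a countably directed scale $\mathcal K_1$ with the following properties.*

(i) *If $k\in\mathcal K_1$, then $(\lfloor\sqrt{k_n}\rfloor)_n\in\mathcal K_1$.*

(ii) *For every $\nu:\mathbb N\to\mathbb N$ there is $k\in\mathcal K_1$ such that $\prod_{2\le n\le\nu(m)}k_n!\le m$ for all $m$.*

*Proof.* By CH, list the maps $\mathbb N\to\mathbb N$ as $\nu^\eta$, $0<\eta<\omega_1$. Starting with $k^0_n=n$, we construct unbounded sequences $k^\eta$ such that, for $\xi<\eta$,
$$(k_n^\eta)^2\le k_n^\xi\quad\text{for almost all }n.\tag{6.1}$$
At stage $\eta>0$, list the earlier indices as $\xi_1,\xi_2,\dots$, allowing repetitions. The minimum of finitely many earlier sequences is unbounded, since it eventually equals the one with the largest index. We can therefore choose $n_1<n_2<\cdots$ such that
$$k^{\xi_i}_{n_j}\ge j^2\quad(i\le j),\qquad n_j>\nu^\eta(m)\quad(m<1!\,2!\cdots j!).$$
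Put $k^\eta_{n_j}:=j$, and $k^\eta_n:=1$ at all other indices. Then (6.1) holds. Moreover, $n_j\le\nu^\eta(m)$ implies $1!\,2!\cdots j!\le m$, which is the bound in (ii) for $\nu^\eta$.

Let $\mathcal K_1$ consist of the sequences with $1\le k_n\le n$ that eventually dominate some $k^\eta$. By (6.1), this is a scale satisfying (i). It is countably directed because every countable subset of $\omega_1$ is bounded. □

**THEOREM 6.3.** *If ZF is consistent, so is ZF together with the following statements:*

(i) *the Farkas lemma $(F_3)$, and hence the Hahn–Banach theorem and the uniform boundedness, open mapping, and closed graph theorems for real Banach spaces;*

(ii) *some sequence of nonempty finite sets has no choice function.*

*Proof.* Let $N:=N(\mathcal K_1)$. Propositions 5.6 and 5.7 give (ii) and HB. By Theorems 3.2 and 4.1, it remains to verify AS and VS in $N$.

[AS] Let $(A_m)\in N$ be a sequence of nonempty sets, and keep the notation of the proof of Proposition 5.6. By (5.4), we can choose integers $i_m$ in $V$ such that
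$$\mu\Big(q\setminus\bigvee_{i\le i_m}[\![\dot x_{m,i}\in\dot A(m)]\!]\Big)\le2^{-m}.$$
By the Borel–Cantelli lemma, $q$ forces that, for almost all $m$, some $x_{m,i}$ with $i\le i_m$ belongs to $A_m$.

Apply Lemma 6.2(ii) to $\nu(m):=\max_{i\le i_m}\nu_{m,i}$, and let $k'$ be the minimum of the resulting sequence and $k$. By (5.6), $|O_{m,i,1}(k')|\le m$ for $i\le i_m$. The family of these sets belongs to $N$, and for almost all $m$ one of them meets $A_m$. The first nonempty intersection is the required set $F_m$.

[VS] Let $(L_m)\in N$ be a sequence of nonzero finite-dimensional vector spaces. Carry out the construction (5.4)–(5.5) for $A_m:=L_m\setminus\{0\}$. In applying Lemma 5.4, let $\dot x_0$ also encode the sequence of spaces with their operations. Put $k_n':=\lfloor\sqrt{k_n}\rfloor$, so that $k'\in\mathcal K_1$. The family
$$z_{m,i,h}:=\sum\{v:v\in O_{m,i,h}(k')\cap L_m\}\in L_m$$
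belongs to $N$. We claim that for every $m$ some $z_{m,i,h}$ is nonzero.

To see this, argue in $V[G]$. Choose $i$ such that $v:=x_{m,i}$ is a nonzero vector of $L_m$. By Lemmas 5.4 and 5.5, the orbit $H(k)v$ is a finite subset of $L_m$, and $H(k)$ preserves all rational linear relations among its elements. Hence $H(k)$ acts linearly on the rational span $W\ne\{0\}$ of this orbit. The action factors through $\prod_{n\le\nu_{m,i}}\operatorname{Alt}(k_n)$.

By Lemma 6.1, the operator on $W$ that averages over $\prod_{n\le\nu_{m,i}}\operatorname{Alt}(k'_n)$ is nonzero. It is therefore nonzero at some spanning vector $hv$. Its value there is the arithmetic mean of the orbit $H(k')hv=O_{m,i,h}(k')$. So $z_{m,i,h}\ne0$, as claimed.

The pairs $(i,h)$ have an enumeration in $V$. Taking the first nonzero $z_{m,i,h}$ for each $m$ proves VS in $N$. □

**THEOREM 6.4.** *If ZF is consistent, none of the implications*
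$$\mathrm{HB}+\mathrm{CC}\ \Rightarrow\ (F_3)\ \Rightarrow\ (F_2)\ \Rightarrow\ (F_1)$$
*can be reversed in ZF.*

*Proof.* $[(F_3)\not\Rightarrow\mathrm{CC}]$ This is Theorem 6.3.

$[(F_2)\not\Rightarrow(F_3)]$ The sequences with $k_n=n$ for almost all $n$ form a countably directed scale $\mathcal K_0$. By Propositions 5.6 and 5.7 and Theorem 4.1, $(F_2)$ holds in $N(\mathcal K_0)$.

Let $L_n$ be the space of real functions on $P_n$ with sum zero. If VS held, the sets on which the selected functions are positive would form, in $N(\mathcal K_0)$, a family of nonempty proper subsets of infinitely many $P_n$. Let $\Delta(\theta,k)$ fix a name for this family. By Lemma 5.5 and (5.3), the subset of $P_n$ is invariant under $\operatorname{Alt}(k_n)$. For large $n$ this group is transitive on $P_n$, a contradiction. So VS fails, and with it UB and $(F_3)$.

$[(F_1)\not\Rightarrow(F_2)]$ Cohen's first model satisfies the Boolean prime ideal theorem [8], and hence HB and $(F_1)$. It contains an infinite set of reals with no countably infinite subset. If CMC held, we could apply it to the sets of injective $n$-tuples from this set and take lexicographically least members. That would produce a countably infinite subset. Hence CMC and $(F_2)$ fail. □

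## REFERENCES

[1] K. BALL, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, Cambridge, 1997, pp. 1–58.

[2] C. E. BLAIR, *The Baire category theorem implies the principle of dependent choices*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 25 (1977), pp. 933–934.

[3] R. I. BOŢ, *Conjugate Duality in Convex Optimization*, Springer, Berlin, 2010.

[4] N. BRUNNER, *Garnir's dream spaces with Hamel bases*, Arch. Math. Logik Grundlag., 26 (1987), pp. 123–126.

[5] N. DINH, M. A. GOBERNA, M. A. LÓPEZ, AND T. H. MO, *From the Farkas lemma to the Hahn–Banach theorem*, SIAM J. Optim., 24 (2014), pp. 678–701.

[6] N. DINH, M. A. GOBERNA, AND M. VOLLE, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226, 2025.

[7] A. F. D. FELLHAUER, *On the relation of three theorems of analysis to the axiom of choice*, J. Log. Anal., 9 (2017).

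[8] J. D. HALPERN AND A. LÉVY, *The Boolean prime ideal theorem does not imply the axiom of choice*, in Axiomatic Set Theory, Proc. Sympos. Pure Math. 13, Part I, AMS, Providence, RI, 1971, pp. 83–134.

[9] T. JECH, *The Axiom of Choice*, North-Holland, Amsterdam, 1973.

[10] V. JEYAKUMAR AND G. M. LEE, *Complete characterizations of stable Farkas' lemma and cone-convex programming duality*, Math. Program., 114 (2008), pp. 335–347.

[11] P. D. KHANH, V. V. H. KHOA, AND T. H. MO, *Algebraic Farkas lemma and strong duality for perturbed conic linear programming*, arXiv:2601.10390, 2026.

[12] W. A. J. LUXEMBURG AND M. VÄTH, *The existence of non-trivial bounded functionals implies the Hahn–Banach extension theorem*, Z. Anal. Anwend., 20 (2001), pp. 267–279.

[13] G. P. MONRO, *Models of ZF with the same sets of sets of ordinals*, Fund. Math., 80 (1973), pp. 105–110.

[14] M. MORILLON, *Multiple choices imply the Ingleton and Krein–Milman axioms*, arXiv:1901.04021, 2019.

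[15] D. PINCUS, *The strength of the Hahn–Banach theorem*, in Victoria Symposium on Nonstandard Analysis, Lecture Notes in Math. 369, Springer, Berlin, 1974, pp. 203–248.

[16] D. PINCUS AND R. M. SOLOVAY, *Definability of measures and ultrafilters*, J. Symbolic Logic, 42 (1977), pp. 179–190.

[17] S. M. ROBINSON, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.

[18] R. T. ROCKAFELLAR, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[19] B. E. SAGAN, *The Symmetric Group*, 2nd ed., Springer, New York, 2001.

[20] E. SCHECHTER, *Handbook of Analysis and Its Foundations*, Academic Press, San Diego, 1997.

[21] A. D. SOKAL, *A really simple elementary proof of the uniform boundedness theorem*, Amer. Math. Monthly, 118 (2011), pp. 450–452.

[22] C. URSESCU, *Multifunctions with convex closed graph*, Czechoslovak Math. J., 25 (1975), pp. 438–441.

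[23] C. ZĂLINESCU, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.

[24] J. ZOWE AND S. KURCYUSZ, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim., 5 (1979), pp. 49–62.
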